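# Global exact penalization for training deep neural networks: admissible activations and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, He, and Pang showed that a directional stationary point of the $\ell_1$-penalized form of a multicomposite optimization problem is feasible, and stationary for the original problem, if it satisfies prescribed bounds and the penalty parameter is large relative to them. Later results confine the point to a level set instead. We remove this confinement for layers that satisfy Euler's identity up to a bounded error. These include all piecewise affine activations and the usual smooth ones, under any coercive convex regularizer minimized at the origin. Above one explicit threshold, independent of the inputs, the two problems have the same limiting stationary points, directional stationary points, local minimizers, and global minimizers on the whole space. The condition on the activation is also necessary for such a threshold. For a network with $L$ layers, regularizer $\lambda\|W\|^q$, and any piecewise affine activation with at least two kinks, the worst-case threshold has exact order $\lambda^{1-(1+1/q)^{L-1}}$. Growth that is doubly exponential in the depth occurs even for local minimizers on a fixed two-point dataset.

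**Key words.** deep neural network, multicomposite optimization, exact penalization, directional stationarity, near-homogeneity

**AMS subject classifications.** 90C26, 49J52

## 1. Introduction.

A feed-forward neural network alternates affine maps with fixed activations $\Xi^\ell$, which usually apply a scalar function $\sigma_\ell$ to each coordinate. With parameters $\theta=\{(W^\ell,w^\ell)\}_{\ell=1}^L$ and input $u^0=x$, its output is

$$\psi(\theta;x)\triangleq u^L,\qquad u^\ell=\Xi^\ell(W^\ell u^{\ell-1}+w^\ell)\in\mathbb R^{N_\ell},\quad \ell=1,\dots,L. \tag{1.1}$$

Given inputs $x^1,\dots,x^S$, convex losses $\varphi_s$, and convex regularizers $p_\ell$, the training problem is

$$\underset{\theta}{\text{minimize}}\quad \frac1S\sum_{s=1}^S\varphi_s(\psi(\theta;x^s))+\sum_{\ell=1}^Lp_\ell(W^\ell). \tag{1.2}$$

The nesting can be undone by treating the layer outputs as variables [3]. Cui, He, and Pang [5] combined this device with an $\ell_1$-penalty, which gives, with $u^{s;0}=x^s$,

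$$\underset{\theta,\,u}{\text{minimize}}\quad \frac1S\sum_{s=1}^S\Big[\varphi_s(u^{s;L})+\rho\sum_{\ell=1}^L\big\|u^{s;\ell}-\Xi^\ell(W^\ell u^{s;\ell-1}+w^\ell)\big\|_1\Big]+\sum_{\ell=1}^Lp_\ell(W^\ell). \tag{1.3}$$

Algorithms for (1.3) compute stationary points. One therefore needs to know that these points are *feasible*, meaning that the penalty term vanishes.

Theorem 2.1 of [5] proves feasibility, and stationarity for the original problem, at those d(irectional)-stationary points whose parameters and outputs lie in balls of radius $r$, once $\rho$ exceeds a number $\rho_r$. Its authors identify this assumption on the unknown point as a drawback. They verify it when the weight constraints and the last activation are bounded, and for limits of a descent method started at a feasible point of a regularized problem.

Liu, Liu, and Chen obtained exactness results for related penalty models for autoencoders [11] and leaky ReLU networks [12]. The latter paper covers limiting stationary points in a level set. The closest general result is that of Jin, Wang, and Chen [9], who prove a two-sided equivalence of d-stationary points and allow shared parameters and skip connections. Their sequel [10] treats approximate stationarity. Both papers work on a level set of the penalized objective, and they leave open what happens above that level.

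The goal of this paper is to determine when one value of $\rho$ works for *all* stationary points, and how large it must be. The answer is governed by the following condition on a Lipschitz activation $\Xi$. There exist $\kappa\in[0,1]$ and $c\ge0$ such that

$$\|J\Xi(v)\,v-\kappa\,\Xi(v)\|_\infty\le c\qquad\text{wherever the Jacobian } J\Xi(v)\text{ exists.} \tag{1.4}$$

We make three contributions.

1. Under (1.4), or its analogue for general multicomposite problems, the penalty is exact on the whole space, in both directions and for four solution concepts (Theorem 2.1 and Corollary 2.2).
2. If a scalar Lipschitz activation violates (1.4), then a three-layer network containing it has no threshold that is uniform in the inputs (Theorem 3.1).
3. For every piecewise affine activation with two or more kinks, our threshold has the optimal order in the regularization parameter (Theorem 4.1). For $L\ge3$, this order is strictly larger than the one that suffices on a level set.

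Several ingredients come from elsewhere. With $\kappa=1$, (1.4) is the near-homogeneity condition used to analyze gradient descent in [1, 4]; see also [2]. Testing a gradient against the weights, as we do in section 2, is the calculation behind the balancing of layers in homogeneous networks [7]. The local part of our exactness proof is of the same kind as the arguments in [5, 9]. The lower bounds use Hyers's stability argument [8], the choice of labels that make prescribed weights stationary (cf. [6]), and the recovery of parameters from kinks (cf. [14]).

## 2. Exact penalization of the multicomposite problem.

Let $L\ge2$. For $\ell=1,\dots,L$, let $\psi^\ell(z^\ell,u^{\ell-1})\in\mathbb R^{N_\ell}$ be locally Lipschitz and directionally differentiable. Let $\mathcal Z^\ell$ be a closed convex set containing $0$, and let $p_\ell\ge0$ be a finite convex function with $p_\ell(0)=0$. Let each $\varphi_s:\mathbb R^{N_L}\to[0,\infty)$ be convex. We write $\mathcal Z=\prod_\ell\mathcal Z^\ell$ and $\operatorname{avg}_s=\frac1S\sum_{s=1}^S$.

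The residuals of a pair $(z,u)$ are

$$e^{s;\ell}\triangleq u^{s;\ell}-\psi^\ell(z^\ell,u^{s;\ell-1}),\qquad u^{s;0}=x^s.$$

Let $U(z)$ be the unique $u$ whose residuals vanish. The multicomposite problem and its penalized form are

$$\underset{z\in\mathcal Z}{\text{minimize}}\quad F(z)\triangleq\operatorname{avg}_s\varphi_s(U^{s;L}(z))+\sum_\ell p_\ell(z^\ell), \tag{2.1}$$

$$\underset{z\in\mathcal Z,\ u}{\text{minimize}}\quad \zeta_\rho(z,u)\triangleq\operatorname{avg}_s\Big[\varphi_s(u^{s;L})+\rho\sum_\ell\|e^{s;\ell}\|_1\Big]+\sum_\ell p_\ell(z^\ell). \tag{2.2}$$

We denote the limiting subdifferential by $\partial$ and the Clarke Jacobian by $\partial_C$. We use two standard rules [13, Exercise 10.10, Theorems 9.62 and 10.49]. First, $\partial(f+g)\subseteq\partial f+\partial g$ if $f$ is locally Lipschitz and $g$ is lower semicontinuous. Second, for locally Lipschitz $g$ and $H$, every element of $\partial(g\circ H)(x)$ equals $J^Ty$ for some $y\in\partial g(H(x))$ and $J\in\partial_CH(x)$.

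Let $f$ be locally Lipschitz and directionally differentiable, and let $X$ be a closed convex set with indicator function $\iota_X$. A point $x\in X$ is *d-stationary* if $f'(x;y-x)\ge0$ for all $y\in X$. It is *limiting stationary* if $0\in\partial(f+\iota_X)(x)$. Call $x$ *$\varepsilon$-minimal* if $f(y)\ge f(x)-\varepsilon\|y-x\|$ for all $y\in X$ near $x$. Then

- $x$ is a local minimizer if and only if it is $0$-minimal;
- $x$ is d-stationary if and only if it is $\varepsilon$-minimal for every $\varepsilon>0$;
- $x$ is limiting stationary if and only if it is a limit of $\varepsilon_k$-minimal points with $\varepsilon_k\to0$.

The second statement follows from $f(y)=f(x)+f'(x;y-x)+o(\|y-x\|)$. The third follows from the definition of $\partial$, Fermat's rule, the sum rule, and the closedness of the subdifferential graph. Thus each property implies the next, and all three are invariant under locally bi-Lipschitz changes of variables.

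Our assumptions concern only the problem data.

**(A1)** For each $\gamma\ge0$, the number $G(\gamma)\triangleq\sup\{\|\mu\|_1:\mu\in\partial\varphi_s(t),\ \varphi_s(t)\le S\gamma,\ 1\le s\le S\}$ is finite, where $\sup\emptyset=0$.

**(A2)** For $\ell\ge2$, there is a continuous function $K_\ell$ such that
$$\|\psi^\ell(z,u)-\psi^\ell(z,u')\|_\infty\le K_\ell(z)\|u-u'\|_\infty\quad\text{for all } z,u,u',$$
and $\Lambda_\ell(\gamma)\triangleq\sup\{K_\ell(z):z\in\mathcal Z^\ell,\ p_\ell(z)\le\gamma\}$ is finite for each $\gamma\ge0$.

**(A3)** For $\ell\ge2$, there are $\kappa_\ell\in[0,1]$ and $c_\ell\ge0$, with $\kappa_L>0$, having the following property. For every $z\in\mathcal Z^\ell$ there is $\hat z\in\mathcal Z^\ell$ with $p_\ell(\hat z)\le p_\ell(z)$ such that, for all $u$ and all $[A\ \ B]\in\partial_C\psi^\ell(z,u)$,
$$\|Az-\kappa_\ell\psi^\ell(z,u)\|_\infty\le c_\ell,\qquad \|A(z-\hat z)+Bu-\kappa_\ell\psi^\ell(z,u)\|_\infty\le c_\ell .$$

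Assumption (A1) holds for Lipschitz losses, for losses with bounded level sets, and for every nonnegative convex loss when $N_L=1$. Assumption (A3) is the abstract form of (1.4). Starting from the last layer, define

$$\begin{aligned}&\gamma_L\triangleq\operatorname{avg}_s\max_{\|t\|_\infty\le c_L/\kappa_L}\varphi_s(t),&&m_L\triangleq G(\gamma_L),\\ &m_{\ell-1}\triangleq\Lambda_\ell(\gamma_\ell)\,m_\ell\quad(2\le\ell\le L),&&\gamma_\ell\triangleq\gamma_{\ell+1}+c_\ell m_\ell\quad(2\le\ell<L),\end{aligned} \tag{2.3}$$

and put $\bar\rho\triangleq\max_\ell m_\ell$. None of these numbers depends on the inputs $x^s$.

**THEOREM 2.1.** *Suppose that* (A1)–(A3) *hold.*

(a) *For every $\rho>0$, every limiting stationary point $(z,u)$ of* (2.2) *satisfies*
$$\operatorname{avg}_s\varphi_s(u^{s;L})\le\gamma_L,\qquad p_\ell(z^\ell)\le\gamma_\ell\quad(\ell=2,\dots,L). \tag{2.4}$$
*So does $(z,U(z))$ for every limiting stationary point $z$ of* (2.1).

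(b) *If $\rho>\bar\rho$, every limiting stationary point $(z,u)$ of* (2.2) *satisfies $u=U(z)$. In particular, this holds for every d-stationary point.*

(c) *If $\rho>\bar\rho$, then $z$ is a limiting stationary point (d-stationary point, local minimizer, global minimizer, resp.) of* (2.1) *if and only if $(z,U(z))$ has the same property for* (2.2).

*Proof.* The proof has four steps.

1. We derive a system of multipliers common to both problems.
2. We bound the parameters and the multipliers alternately, from the last layer backward.
3. We deduce the local assertions.
4. We treat global minimizers.

*Step 1.* At any point $(z,u)$ considered in (a), we claim that there are vectors $\mu^{s;\ell}$ and matrices $[A^{s;\ell}\ \ B^{s;\ell}]\in\partial_C\psi^\ell(z^\ell,u^{s;\ell-1})$ such that, for $\ell\ge2$,

$$\begin{gathered}\mu^{s;L}\in\partial\varphi_s(u^{s;L}),\qquad \mu^{s;\ell-1}=(B^{s;\ell})^T\mu^{s;\ell},\qquad \langle\mu^{s;\ell},e^{s;\ell}\rangle\le0,\\ g^\ell\triangleq-\operatorname{avg}_s(A^{s;\ell})^T\mu^{s;\ell}\in\partial(p_\ell+\iota_{\mathcal Z^\ell})(z^\ell).\end{gathered} \tag{2.5}$$

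For (2.2), apply the sum rule, and then apply the chain rule to each penalty term. This produces vectors $-\mu^{s;\ell}\in\rho\,\partial\|\cdot\|_1(e^{s;\ell})$, which satisfy the inequality in (2.5). The $u$- and $z$-components of the stationarity condition give the other relations.

For (2.1), the residuals vanish. Fix $s$, put $T_L=\varphi_s$, and let
$$T_{\ell-1}(z^\ell,\dots,z^L,u)=T_\ell(z^{\ell+1},\dots,z^L,\psi^\ell(z^\ell,u)).$$
By the chain rule, each subgradient of $T_{\ell-1}$ has the form $(A^T\mu,\xi,B^T\mu)$ with $(\xi,\mu)\in\partial T_\ell$ and $[A\ \ B]\in\partial_C\psi^\ell$. Apply the sum rule to $F+\iota_{\mathcal Z}$. Then use this observation for $\ell=1,\dots,L$, holding $u=x^s$ fixed when $\ell=1$. This gives (2.5).

*Step 2.* Define
$$E_\ell\triangleq-\operatorname{avg}_s\langle\mu^{s;\ell},u^{s;\ell}\rangle,\qquad Q_\ell\triangleq\kappa_\ell E_\ell+c_\ell\operatorname{avg}_s\|\mu^{s;\ell}\|_1 .$$
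Suppose that vectors $d^s$ satisfy $\|d^s-\kappa_\ell\psi^\ell(z^\ell,u^{s;\ell-1})\|_\infty\le c_\ell$. Since $\psi^\ell(z^\ell,u^{s;\ell-1})=u^{s;\ell}-e^{s;\ell}$, the inequality in (2.5) gives $-\operatorname{avg}_s\langle\mu^{s;\ell},d^s\rangle\le Q_\ell$.

By convexity, $\langle g^\ell,z^\ell\rangle\ge p_\ell(z^\ell)$ and $\langle g^\ell,z^\ell-\hat z^\ell\rangle\ge0$. The two choices of $d^s$ supplied by (A3) therefore yield, for $\ell\ge2$,

$$p_\ell(z^\ell)\le\langle g^\ell,z^\ell\rangle\le Q_\ell,\qquad E_{\ell-1}\le E_{\ell-1}+\langle g^\ell,z^\ell-\hat z^\ell\rangle\le Q_\ell. \tag{2.6}$$

For the last layer, take $t^s=(c_L/\kappa_L)\operatorname{sign}(\mu^{s;L})$. Convexity of $\varphi_s$ gives
$$0\le Q_L=\kappa_L\operatorname{avg}_s\langle\mu^{s;L},t^s-u^{s;L}\rangle\le\kappa_L\big(\gamma_L-\operatorname{avg}_s\varphi_s(u^{s;L})\big).$$
This proves the first inequality of (2.4), as well as $Q_L\le\gamma_L$. It also shows that $\varphi_s(u^{s;L})\le S\gamma_L$, and hence $\|\mu^{s;L}\|_1\le m_L$, for all $s$.

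Assume now that $Q_\ell\le\gamma_\ell$ and $\|\mu^{s;\ell}\|_1\le m_\ell$ for all $s$, where $\ell\ge2$. By (2.6), $p_\ell(z^\ell)\le\gamma_\ell$. By (A2) and the continuity of $K_\ell$,
$$\|B^{s;\ell}\|_{\infty\to\infty}\le K_\ell(z^\ell)\le\Lambda_\ell(\gamma_\ell).$$
Hence $\|\mu^{s;\ell-1}\|_1\le m_{\ell-1}$. If $\ell\ge3$, the second part of (2.6) gives $Q_{\ell-1}\le\gamma_\ell+c_{\ell-1}m_{\ell-1}=\gamma_{\ell-1}$. Induction proves (a).

*Step 3.* The map $(z,u)\mapsto(z,e)$ is a locally Lipschitz bijection with a locally Lipschitz inverse. We use $(z,e)$ as variables for the rest of the proof. Then
$$\zeta_\rho(z,e)=\Phi(z,e)+\frac\rho S\|e\|_1,\qquad \Phi(z,0)=F(z),$$
where $\Phi$ collects the losses and the regularizers.

At an arbitrary point $(\bar z,\bar e)$ with layer outputs $\bar u$, put
$$\bar m_\ell\triangleq\max\{\|\mu\|_1:\mu\in\partial\varphi_s(\bar u^{s;L}),\ 1\le s\le S\}\prod_{k>\ell}K_k(\bar z^k).$$
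If $e$ is changed to $\tilde e$ with $z$ fixed, then
$$\|u^{s;\ell}-\tilde u^{s;\ell}\|_\infty\le K_\ell(z^\ell)\|u^{s;\ell-1}-\tilde u^{s;\ell-1}\|_\infty+\|e^{s;\ell}-\tilde e^{s;\ell}\|_1,$$
where the first term on the right is absent for $\ell=1$. The maps $\partial\varphi_s$ are upper semicontinuous. So for each $\varepsilon>0$ there is a neighborhood of $(\bar z,\bar e)$ on which

$$|\Phi(z,e)-\Phi(z,\tilde e)|\le\operatorname{avg}_s\sum_\ell(\bar m_\ell+\varepsilon)\|e^{s;\ell}-\tilde e^{s;\ell}\|_1. \tag{2.7}$$

Suppose that $\bar z\in\mathcal Z$ and that the point satisfies (2.4). Then $\bar m_\ell\le m_\ell<\rho$. Consequently, there is $\eta>0$ such that

$$\zeta_\rho(z,(1-\tau)e)\le\zeta_\rho(z,e)-\eta\tau\|e\|_1 \tag{2.8}$$

whenever $\tau\in[0,1]$ and both arguments are near $(\bar z,\bar e)$.

Let $(\bar z,\bar e)$ be limiting stationary for (2.2). Take $\varepsilon_k$-minimal points $(z_k,e_k)$ converging to it, with $\varepsilon_k\to0$. By (a), inequality (2.8) applies. Letting $\tau\downarrow0$ in it shows that $e_k=0$ for all large $k$. Hence $\bar e=0$, which is (b). The points $z_k$ are $\varepsilon_k$-minimal for $F$, so $\bar z$ is limiting stationary. The other three "if" assertions in (c) follow by restricting $\zeta_\rho$ to $e=0$.

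Conversely, let $\bar z$ be limiting stationary for (2.1). By (a) and (2.8) with $\tau=1$, we have $\zeta_\rho(z,e)\ge F(z)$ near $(\bar z,0)$, with equality when $e=0$. Thus $(z,0)$ is $\varepsilon$-minimal for $\zeta_\rho$ whenever $z$ is near $\bar z$ and $\varepsilon$-minimal for $F$. This proves "only if" for the three local notions.

*Step 4.* Let $\bar z$ minimize $F$ on $\mathcal Z$. Taking $z=0$ in (A3) gives $\|\psi^L(0,u)\|_\infty\le c_L/\kappa_L$ for all $u$. Hence $F(\bar z)\le F(0)\le\gamma_L$.

Suppose that $\zeta_\rho(z,e)<F(\bar z)$ for some $z\in\mathcal Z$ and some $e$. Let $\tau^*$ minimize $\tau\mapsto\zeta_\rho(z,\tau e)$ on $[0,1]$. Since $\gamma_L\le\gamma_\ell$, the point $(z,\tau^*e)$ satisfies (2.4). Inequality (2.8) then forces $\tau^*e=0$. Thus $F(z)<F(\bar z)$, a contradiction. ∎

The theorem places no condition on how the stationary point was found. It applies to nonmonotone methods, to infeasible starting points, and to methods that change $\rho$ finitely often.

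### 2.1. Specialization to deep neural networks.

Let $z^\ell=(W^\ell,w^\ell)$. We allow constraints $W^\ell\in\mathcal W^\ell$ and $w^\ell\in\Omega^\ell$ in (1.2) and (1.3), where the sets are closed, convex, and contain $0$. They may be whole spaces, or subspaces as in convolutional layers. The standing assumptions on $\varphi_s$ and $p_\ell$ remain in force.

**COROLLARY 2.2.** *Let* (A1) *hold, and let all activations be Lipschitz and directionally differentiable. For $\ell\ge2$, suppose that $p_\ell$ has bounded level sets on $\mathcal W^\ell$ and that $\Xi^\ell$ satisfies* (1.4) *with constants $(\kappa_\ell,c_\ell)$, where $\kappa_L>0$. Then Theorem* 2.1 *applies to* (1.2) *and* (1.3).

*If, moreover, $p_\ell(W)=\lambda\|W\|^q$ for arbitrary fixed norms and some $q\ge1$, then there is a constant $C$ such that*
$$\bar\rho\le C\lambda^{-\nu}\quad\text{for all }\lambda\in(0,1],\qquad\text{where }\ \nu\triangleq(1+1/q)^{L-1}-1 .$$

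*Proof.* Assumption (A2) holds with $K_\ell$ a multiple of $\|W^\ell\|_{\infty\to\infty}$.

For (A3), take $\hat z=(W,0)$. The map $\psi^\ell$ is differentiable at $(z,u)$ exactly when $\Xi^\ell$ is differentiable at $v=Wu+w$. At such points,
$$Az=A(z-\hat z)+Bu=J\Xi^\ell(v)\,v .$$
The required inequalities follow from (1.4), and they persist under limits and convex combinations.

Finally, $\Lambda_\ell(\gamma)=O((\gamma/\lambda)^{1/q})$. By (2.3), $m_\ell$ and $\gamma_\ell$ are $O(\lambda^{-\nu_\ell})$, where $\nu_L=0$ and $1+\nu_{\ell-1}=(1+1/q)(1+\nu_\ell)$. ∎

Every piecewise affine map satisfies (1.4) with $\kappa=1$, because $\Xi(v)-J\Xi(v)v$ takes finitely many values. The sigmoid, tanh, softplus, ELU, SiLU, and GELU functions also satisfy it with $\kappa=1$. Other degrees occur: $\operatorname{arsinh}t$ has $\kappa=0$, and $(1+t^2)^{1/4}$ has $\kappa=1/2$.

In the rest of the paper there are no constraints, the output is scalar, the last activation is the identity, and $\varphi_s(t)=\frac12(t-y_s)^2$. If $|y_s|\le1$ for all $s$, then $\gamma_L\le1/2$ and $m_L\le\sqrt S$. The bounds of Corollary 2.2 are therefore uniform over all such data.

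We shall construct stationary points by the following criterion. Suppose that the activations are differentiable at all pre-activations $W^\ell u^{s;\ell-1}+w^\ell$. Let $[A^{s;\ell}\ \ B^{s;\ell}]$ be the Jacobians of the layers, and set $\mu^{s;L}=u^{s;L}-y_s$ and $\mu^{s;\ell-1}=(B^{s;\ell})^T\mu^{s;\ell}$. Then the point is d-stationary for (1.3) provided that

$$-\operatorname{avg}_s(A^{s;\ell})^T\mu^{s;\ell}\in\partial p_\ell(W^\ell)\times\{0\},\qquad -\mu^{s;\ell}\in\rho\,\partial\|\cdot\|_1(e^{s;\ell})\qquad\text{for all } s,\ell. \tag{2.9}$$

Indeed, replace the regularizers and the $\ell_1$-norms by the affine minorants given by (2.9). The resulting function minorizes the objective, agrees with it at the point, and has zero gradient there.

## 3. Necessity of the condition on the activation function.

Some structural assumption is needed even for a fixed dataset with weight decay. Take three layers of width one with activations (identity, $\sin$, identity). Let $p_\ell(W)=W^2/2$, and take two samples with input $0$ and labels $\pm1$. For any $\rho>1$, the function
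$$f(t)=\tfrac32(\rho t)^{2/3}+\frac1{2(1+\sin^2t)}$$
has arbitrarily large local minimizers $\bar t>0$. For such a $\bar t$, set
$$W^1=0,\qquad W^2=(\rho\bar t)^{1/3},\qquad W^3=\frac{\sin\bar t}{1+\sin^2\bar t},\qquad u^{\pm;1}=\pm\bar t/W^2,$$
with zero biases and zero residuals in layers 2 and 3. This point is infeasible, and its objective value is $f(\bar t)$.

It is also a local minimizer of (1.3). Since $\bar m_2,\bar m_3\le1$, inequality (2.7) lets us restrict attention to nearby points with zero residuals in layers 2 and 3. At such a point, write $h=(u^{+;1}-u^{-;1})/2$ and $t=W^2h$, and let $b$ be the mean pre-activation in layer 2. The objective is at least
$$\rho h+\tfrac12(W^2)^2+\tfrac12(W^3)^2+\tfrac12(W^3\cos b\,\sin t-1)^2\ \ge\ f(t)\ \ge\ f(\bar t).$$

The next theorem shows that every activation outside our class fails when the data are allowed to vary.

**THEOREM 3.1.** *Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz and directionally differentiable, and let $\lambda>0$. Consider* (1.3) *with widths $(N_0,\dots,N_3)=(4,4,4,1)$, activations* (ReLU, $\sigma$, identity), *regularizers $p_\ell=\frac\lambda2\|\cdot\|_F^2$, and $S=28$ samples with labels in $[-1,1]$.*

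(a) *If $\sigma$ satisfies* (1.4), *there is a threshold above which all d-stationary points are feasible, for all such data.*

(b) *If $\sigma$ does not satisfy* (1.4), *then for every sufficiently large $\rho$ there are such data for which* (1.3) *has an infeasible d-stationary point.*

*Proof.* Part (a) follows from Corollary 2.2. For (b), let $D$ be the set of points where $\sigma$ is differentiable. We first note that

$$t\sigma'(t)-\kappa\sigma(t)\ \text{ is unbounded on } D\ \text{ for every }\kappa\in\mathbb R. \tag{3.1}$$

For $\kappa\in[0,1]$ this is the hypothesis. For any other $\kappa$, a bound $c$ would give $|(t^{-\kappa}\sigma(\pm t))'|\le ct^{-\kappa-1}$ for almost all $t\ge1$. Integrating from $\infty$ if $\kappa>1$, or from $1$ if $\kappa<0$, would show that $\sigma$ is bounded. Then (1.4) would hold with $\kappa=1$.

In particular, $\sigma$ is not affine. Fix $r,r'\in D$ with $\sigma'(r)\ne\sigma'(r')$. We may assume that $\sigma(r)=0$, since a constant can be absorbed into $u^{s;2}$ and $w^3$. Put $a=(1,1,-1,-1)^T$ and $\Pi=I-aa^T/4$. For $v\in D^4$, define
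$$\delta(v)\triangleq(a_j\sigma'(v_j))_{j=1}^4,\qquad \Theta(v)\triangleq\big(1,\ \sigma(v),\ \delta(v),\ \delta(v)v^T\big)\in\mathbb R^{25}.$$
Stationarity in the last two layers will be a condition on a weighted average of vectors $\Theta(v)$. The first three steps show that this average can be made very large with small weights.

*Step 1: the vectors $\Theta(v)$ span $\mathbb R^{25}$.* A linear functional of $\Theta(v)$ has the form

$$T(v)=\alpha_0+\sum_j\alpha_j\sigma(v_j)+\sum_jd_j\delta_j(v)+\sum_{j,k}P_{jk}\delta_j(v)v_k. \tag{3.2}$$

Suppose that $T$ vanishes on $D^4$. Compare $v_j=r$ with $v_j=r'$, and let $v_k\to\infty$ for some $k\ne j$. Since $\sigma'$ is bounded, we get $P_{jk}=0$.

Each function $\alpha_j\sigma+a_jd_j\sigma'+a_jP_{jj}\,t\sigma'$ is therefore constant on $D$. By (3.1), $P_{jj}=0$. If $d_j\ne0$, then $\sigma$ solves a first-order linear differential equation with constant coefficients. Being Lipschitz on $\mathbb R$, it would be affine. So $d_j=0$, and then all $\alpha_j$ and $\alpha_0$ vanish.

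*Step 2: a stability property.* Let $\mathcal C$ be $\{0\}$, $[0,\infty)$, $(-\infty,0]$, or $\mathbb R$, according as $\sigma$ is bounded, bounded only below, bounded only above, or neither. Then $\mathcal C\subseteq\sigma(\mathbb R)$, and $R_0\triangleq\sup_t\operatorname{dist}(\sigma(t),\mathcal C)$ is finite. Put
$$\Delta\triangleq\{(t_1,t_2,t_3)\in D^3:\ |\sigma(t_1)+\sigma(t_2)-\sigma(t_3)|\le R_0+3\}.$$
We claim that if $f:D\to\mathbb R$ is such that $f(t_1)+f(t_2)-f(t_3)$ is bounded on $\Delta$, then $f-\kappa\sigma$ is bounded for some $\kappa\in\mathbb R$.

For $y\in\mathcal C$, choose $t(y)\in D$ with $|\sigma(t(y))-y|\le1$, and put $\tilde f(y)=f(t(y))$. Then $\tilde f(y)+\tilde f(y')-\tilde f(y+y')$ is bounded on $\mathcal C^2$. Also, $\tilde f$ is bounded on $\mathcal C\cap[-1,1]$, because $(r,r,t(y))\in\Delta$ there.

We now follow Hyers [8]. Successive terms of the sequence $2^{-k}\tilde f(2^ky)$ differ by $O(2^{-k})$, uniformly in $y$. The limit is therefore an additive function on $\mathcal C$ at bounded distance from $\tilde f$. Being bounded near $0$, it equals $\kappa y$ for some $\kappa$. Finally, given $t\in D$, let $y\in\mathcal C$ be nearest to $\sigma(t)$. Then $(t,r,t(y))\in\Delta$, so $f(t)-\tilde f(y)$ is bounded uniformly in $t$. This proves the claim.

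*Step 3: a line in a convex hull.* Let $\Gamma_0$ be the set of $v\in D^4$ such that, for some $j$,
$$v_j\in\{r,r'\}\qquad\text{and}\qquad\Big|\sum_{k\ne j}a_k\sigma(v_k)\Big|\le R_0+3 .$$
The second condition says that the other three coordinates, suitably ordered, form an element of $\Delta$. By Step 1, we can add finitely many points to $\Gamma_0$ to obtain a set $\Gamma$ such that $\Theta(\Gamma)$ spans $\mathbb R^{25}$. Note that $a^T\sigma(v)$ is bounded on $\Gamma$.

Let the functional (3.2) be bounded on $\Gamma$. We show that $P=\pi a^T$ for some $\pi\in\mathbb R^4$. Comparing $v_j=r$ with $v_j=r'$ shows that $\sum_{k\ne j}P_{jk}v_k$ is bounded as the other three coordinates range over $\Delta$. The triples $(t,r,t)$ and $(r,t,t)$ belong to $\Delta$ for all $t\in D$. It follows that $P_{jk}=\pi_ja_k$ for all $k\ne j$, with some scalar $\pi_j$.

If some $\pi_j\ne0$, then $t_1+t_2-t_3$ is bounded on $\Delta$, so $a^Tv$ is bounded on $\Gamma_0$. In either case, $\delta(v)^T\pi\,a^Tv$ is bounded on $\Gamma_0$. Write $P=\pi a^T+\operatorname{diag}(b)$. We conclude that $\sum_ja_jf_j(v_j)$ is bounded on $\Gamma_0$, where
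$$f_j(t)\triangleq b_j\,t\sigma'(t)+a_j\alpha_j\sigma(t).$$
Take $v_j=v_k=t$ for indices with $a_j=-a_k$, and set the other coordinates to $r$. This shows that the four functions $f_j$ differ by bounded functions. Taking $v_4=r$ then shows that each $f_j$ satisfies the hypothesis of Step 2. By (3.1), $b_j=0$, as required.

Thus every functional that is bounded on $\Theta(\Gamma)$ annihilates $Y\triangleq(0,0,0,\Pi)$. Let $\mathcal K$ be the convex hull of $\pm\Theta(\Gamma)$. By the separation theorem, the closure of $\mathcal K$ contains the line $\mathbb RY$. Moreover, $0$ is an interior point of $\mathcal K$. The midpoint of an interior point and a point of the closure lies in $\mathcal K$. Hence there is a ball $\mathcal B$ centered at $0$ such that

$$\mathcal B+\mathbb RY\subseteq\mathcal K. \tag{3.3}$$

*Step 4: the stationary point.* Let $v^\circ=(r',r,r,r)\in\Gamma$. Since $\sigma'(r)\ne\sigma'(r')$, we have $\Pi\delta(v^\circ)\ne0$. Put
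$$\eta=\frac{\|\Pi\delta(v^\circ)\|_2}{2\sup_v\|\delta(v)\|_2}\in(0,\tfrac12].$$
Fix $\varepsilon\in(0,1]$ so small that $\varepsilon|a^T\sigma(v)|\le1/2$ on $\Gamma$ and $\lambda\varepsilon(0,a,0,I)\in(\eta/S)\mathcal B$. For $\tau\ge0$, let $M=\varepsilon^2I+\tau\Pi$. For every sufficiently large $\rho\ge1$, we can choose $\tau$ so that
$$\rho=\tfrac\varepsilon2\big(\delta(v^\circ)^TM\delta(v^\circ)\big)^{1/2}.$$

Set $v^{27}=v^{28}=v^\circ$ and $\omega_{27}=-\omega_{28}=1/2$. By (3.3) and Carathéodory's theorem, there are $v^s\in\Gamma$ and $|\omega_s|\le\eta$, for $s\le26$, such that

$$\operatorname{avg}_s\omega_s\Theta(v^s)=-\lambda\,(0,\ \varepsilon a,\ 0,\ M/\varepsilon). \tag{3.4}$$

For the moment, let the first activation be the identity. Take zero biases, $W^3=\varepsilon a^T$, and $W^2=M^{1/2}O$ with $O$ orthogonal. Put
$$u^{s;1}=(W^2)^{-1}v^s,\quad u^{s;2}=\sigma(v^s),\quad u^{s;3}=\varepsilon a^T\sigma(v^s),\quad y_s=u^{s;3}-\omega_s\in[-1,1].$$
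The multipliers in (2.9) are
$$\mu^{s;3}=\omega_s,\qquad \mu^{s;2}=\varepsilon\omega_sa,\qquad \mu^{s;1}=\varepsilon\omega_s(W^2)^T\delta(v^s).$$
Equation (3.4) is the first condition in (2.9) for $\ell=2,3$.

We have $\|\mu^{27;1}\|_2=\|\mu^{28;1}\|_2=\rho$. For $s\le26$,
$$\|\mu^{s;1}\|_2\le\tfrac\varepsilon2(\varepsilon^2+\tau)^{1/2}\|\Pi\delta(v^\circ)\|_2\le\rho .$$
Choose $O$ so that $\mu^{27;1}=\rho\,\mathbf i_1$, where $\mathbf i_j$ denotes the $j$th unit vector. Let $e^{27;1}=-\vartheta\,\mathbf i_1$ with $\vartheta>0$, and let all other residuals vanish. The second condition in (2.9) then holds.

For small $\vartheta$, there is an invertible $W^1$ with
$$W^1(W^1)^T=(W^2)^TW^2-\frac{\rho\vartheta}{\lambda S}\,\mathbf i_1\mathbf i_1^T .$$
Define the inputs by $x^s=(W^1)^{-1}(u^{s;1}-e^{s;1})$. By (3.4), $\operatorname{avg}_s\mu^{s;1}=0$ and $\operatorname{avg}_s\mu^{s;1}(u^{s;1})^T=-\lambda(W^2)^TW^2$. Hence $\operatorname{avg}_s\mu^{s;1}(x^s)^T=-\lambda W^1$. So (2.9) holds for $\ell=1$ too, and the point is d-stationary and infeasible.

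To restore the ReLU, add $N\mathbf 1$ to $w^1$ and to every $u^{s;1}$, and subtract $NW^2\mathbf 1$ from $w^2$. For large $N$, all first-layer pre-activations are positive, and (2.9) is preserved. ∎

## 4. The order of the penalty threshold.

Let $p_\ell=\lambda\|\cdot\|^q$. On a fixed level set the weights are $O(\lambda^{-1/q})$, so (2.7) gives a threshold of order at most $\lambda^{-(L-1)/q}$ there. Formula (2.3) gives the same order on the whole space when all $c_\ell=0$. After a translation absorbed by the biases, this covers the piecewise affine activations with at most one kink.

For $L\ge3$, the exponent $\nu=(1+1/q)^{L-1}-1$ of Corollary 2.2 exceeds $(L-1)/q$. We now show that $\nu$ is optimal for every other piecewise affine activation.

**THEOREM 4.1.** *Let $\sigma$ be a continuous piecewise affine function with at least two kinks. Let $L\ge2$, $q\ge1$, and $p_\ell(W)=\lambda\|W\|^q$ for arbitrary fixed norms. There exist $n\in\{3,4\}$, a sample size $S$, and constants $\rho_0,c,C>0$, all independent of $\lambda$, such that the following hold for the network with $N_0=\dots=N_{L-1}=n$ and hidden activation $\sigma$, for every $\lambda\in(0,1]$.*

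(a) *If $\rho>C\lambda^{-\nu}$, the conclusions of Theorem* 2.1 *hold for all data with $|y_s|\le1$.*

(b) *If $\rho_0\le\rho\le c\lambda^{-\nu}$, there are data with $\|x^s\|_2\le2$ and $|y_s|\le1$ for which* (1.3) *has an infeasible d-stationary point.*

*For $\lambda=0$, the conclusion of* (b) *holds for every $\rho\ge\rho_0$.*

*Proof.* Part (a) follows from Corollary 2.2. For (b), we normalize $\sigma$, construct inputs that detect every variation of the weights, and then choose the labels by duality.

*Step 1: normalization.* Consider replacing $\sigma$ by $t\mapsto(\sigma(t_0+ht)-\sigma(t_0))/(k_0h)$, where $h>0$ and $k_0\ne0$. Since the biases are free, this amounts to an invertible affine change of variables in (1.3). It leaves the data unchanged, rescales the norms in $p_\ell$, and multiplies the penalty parameter of the hidden layers by $|k_0h|$. The parameter of the last layer will only need to be at least $1/2$. So the replacement affects only the constants, and we may assume that one of the following cases holds.

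- *Case I.* We have $\sigma(t)=t$ on $[-1,1]$, and both $\pm1$ are kinks. Let $k\ne1$ be the slope just to the right of $1$, and choose $n\in\{3,4\}$ with $n+k-1\ne0$.
- *Case II.* We have $\sigma(t)=t$ on $[-1,\infty)$ and $\sigma=-1$ on $[-1-h',-1]$, and $-1-h'$ is a kink. Take $n=3$.

Case I applies if some bounded piece has nonzero slope. Otherwise $\sigma$ has exactly two kinks with a flat piece between them, and Case II applies. In Case II, taking $t_0$ far to the right makes $h'>0$ as small as we like, without changing the Lipschitz modulus $K\ge1$ of the normalized function.

Let $\beta=\mathbf 1/\sqrt n$, $H=\beta^\perp$, and $\hat v^j=(n\mathbf i_j-\mathbf 1)/(n-1)\in H$. For $v\in H$ we have $v_j=\langle v,\hat v^j\rangle/\|\hat v^j\|_2^2$. By the Cauchy–Schwarz inequality, every point of $H$ with norm $\|\hat v^1\|_2$, other than the points $\pm\hat v^j$, lies in the open cube $(-1,1)^n$.

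Let $R$ be a rotation through a small nonzero angle in a plane of $H$ that is not orthogonal to any $\hat v^j$. Then $R\beta=\beta$, and $\pm R^i\hat v^j\in(-1,1)^n$ for $0<|i|\le L$. Choose $\delta\in(0,1/4)$ so that the balls of radius $K\delta$ around all these points lie in the open cube. In Case I, we also require that $\pm1$ be the only kinks in $[-1-\delta,1+\delta]$. In Case II, we arrange that $h'<\delta$.

Let $\Gamma$ be the set of points $v$ at Euclidean distance less than $\delta$ from some $\pm\hat v^j$, such that $\sigma(v)\in H$ and no coordinate of $v$ is a kink.

*Step 2: an injectivity property.* Let $\chi:H\to\mathbb R$ and $\xi:\mathbb R^n\to\mathbb R^n$ be affine, and put
$$T_{\chi,\xi}(v)\triangleq\chi(\sigma(v))+\sum_i\sigma'(v_i)\,\xi_i(v).$$
We claim that $\xi=0$ if $T_{\chi,\xi}$ vanishes on $\Gamma$.

Near $\pm\hat v^j$, only the $j$th coordinate can leave $(-1,1)$. The condition $\sigma(v)\in H$ there reads $\sigma(v_j)+\sum_{i\ne j}v_i=0$. Let $v_j$ approach one of the two designated kinks $t^*$ from both sides within $\Gamma$. The jump of $\sigma'$ shows that $\xi_j$ vanishes on a relatively open part of the affine set
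$$\Big\{v:\ v_j=t^*,\ \ \sigma(t^*)+\sum_{i\ne j}v_i=0\Big\},$$
and hence on all of it.

In Case I, these two sets are distinct parallel hyperplanes of $H$. So $\xi_j$ vanishes on $H$, that is, $\xi_j(v)=\alpha_j\mathbf 1^Tv$. The points of $\Gamma$ in the open cube then give $\chi=0$. At points of $\Gamma$ with $v_j>1$, we have $\mathbf 1^Tv=(1-k)(v_j-1)\ne0$. Therefore
$$\sum_i\alpha_i+(k-1)\alpha_j=0\qquad\text{for every } j.$$
Summing over $j$ and using $n+k-1\ne0$ gives $\sum_i\alpha_i=0$. Hence $\alpha=0$.

In Case II, we obtain in the same way $\xi_j(v)=\alpha_j(\sum_{i\ne j}v_i-1)$. Moving $v_j$ inside the flat piece leaves $\sigma(v)$ unchanged. This gives $\sum_{i\ne j}\alpha_i=0$ for every $j$, and again $\alpha=0$.

The pairs $(\chi,\xi)$ form a finite-dimensional space. Hence there are a finite set $\Gamma_1\subset\Gamma$ and a constant $C$ such that

$$\|\xi\|\le C\max_{v\in\Gamma_1}|T_{\chi,\xi}(v)|\qquad\text{for all }\chi,\xi. \tag{4.1}$$

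From now on, $C$ denotes constants that depend only on $\sigma$, $L$, $q$, and the norms.

*Step 3: weights and inputs.* For numbers $a_1,\dots,a_L\ge1$, take zero biases and
$$W^\ell=R\big(I+(a_\ell-1)\beta\beta^T\big)\quad(\ell<L),\qquad W^L=a_L\beta^T .$$
Put $\pi_\ell=\prod_{i>\ell}a_i$, $P_0=I$, and $P_\ell=W^\ell\cdots W^1$ for $\ell<L$. Then $W^L\cdots W^{\ell+1}=\pi_\ell\beta^T$. For $0\le i\le\ell<L$, the matrix $P_iP_\ell^{-1}$ has spectral norm at most one and agrees with $R^{i-\ell}$ on $H$.

We use the following *basic inputs*, all of norm at most $2$:
$$P_\ell^{-1}v\quad(v\in\Gamma_1,\ 1\le\ell<L),\qquad 0,\qquad P_{L-1}^{-1}\mathbf i_j/(2a_L)\quad(1\le j\le n).$$
Let $S$ be the length of this list plus two.

Consider the input $P_\ell^{-1}v$. Its pre-activation is $P_iP_\ell^{-1}v$ in layers $i<\ell$, is $v$ in layer $\ell$, and is $R^{i-\ell}\sigma(v)$ in layers $\ell<i<L$. Indeed, by the choice of $\delta$, all of these vectors except $v$ lie in the open cube, where $\sigma$ is the identity. The output is $0$. For the remaining basic inputs, all hidden pre-activations lie in the open cube, and the output has modulus at most $1/2$.

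Let $\dot\theta=\{(\dot W^\ell,\dot w^\ell)\}$ be a variation of the parameters. Let $\dot\psi_s$ be the resulting derivative of the output at the basic input $x^s$, and put $X=\max_s|\dot\psi_s|$. We claim that

$$\frac{\pi_\ell}{a_\ell}\,\|\dot W^\ell\|\le CX,\qquad \ell=1,\dots,L. \tag{4.2}$$

Write $D_\ell=\dot P_\ell P_\ell^{-1}$, so that $D_0=0$. At the input $P_\ell^{-1}v$, the pre-activation of layer $\ell$ has derivative $D_\ell v+d_\ell$, with $d_\ell$ independent of $v$. The variation of the later layers contributes an affine function of $\sigma(v)$ to the derivative of the output. Hence this derivative equals $T_{\chi,\xi}(v)$ for some $\chi$, with $\xi(v)=n^{-1/2}\pi_\ell(D_\ell v+d_\ell)$. By (4.1), $\pi_\ell\|D_\ell\|\le CX$.

For $\ell<L$, we have $\dot W^\ell=D_\ell W^\ell-W^\ell D_{\ell-1}$, $\|W^\ell\|_2=a_\ell$, and $\pi_{\ell-1}\ge\pi_\ell$. This gives (4.2) for $\ell<L$. The remaining basic inputs give $\|\dot W^L+W^LD_{L-1}\|\le Ca_LX$, which yields (4.2) for $\ell=L$.

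Suppose that matrices $G^\ell$ satisfy $\|G^\ell\|\le\eta\pi_\ell/a_\ell$. By (4.2), $|\sum_\ell\langle G^\ell,\dot W^\ell\rangle|\le C\eta X$. The Hahn–Banach theorem then gives numbers $\omega_s$ with

$$|\omega_s|\le C\eta,\qquad \frac1S\sum_{s\text{ basic}}\omega_s\dot\psi_s+\sum_\ell\langle G^\ell,\dot W^\ell\rangle=0\quad\text{for all }\dot\theta. \tag{4.3}$$

Fix $\eta>0$ so that the bound $C\eta$ in (4.3) is at most $1/(2\sqrt nK)$.

*Step 4: the stationary point.* Let $\rho\ge1$, and define $t\ge1$ by $t^\nu=2\sqrt n\,\rho$. Choose $a_\ell=(t\pi_\ell)^{1/q}$ successively for $\ell=L,\dots,1$. Then $t\pi_{\ell-1}=(t\pi_\ell)^{1+1/q}$, so
$$\pi_1=t^\nu=2\sqrt n\,\rho .$$
Pick $G_0^\ell\in\partial p_\ell(W^\ell)$. We have
$$\|G_0^\ell\|\le C\lambda a_\ell^{q-1}=C\lambda t\,\pi_\ell/a_\ell .$$
This is at most $\eta\pi_\ell/(2a_\ell)$ if $\lambda=0$, or if $\rho\le c\lambda^{-\nu}$ with $c$ small enough.

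Add two samples with inputs $x^+=0$ and $x^-=-\vartheta\beta/a_1$, where $\vartheta>0$. Set $e^{+;1}=-\vartheta\beta$, and let all other residuals of all samples vanish. Then $u^{+;1}=u^{-;1}=-\vartheta\beta$, so the two samples agree from this layer on. For small $\vartheta$, their hidden pre-activations lie in the open cube and their outputs lie in $[-1/2,1/2]$.

Choose their labels so that $\mu^{\pm;L}=\pm1/2$. Then $\mu^{\pm;\ell}=\pm\pi_\ell\beta/2$ for $\ell<L$. Their contributions to the averages in (2.9) cancel, except for the term $\vartheta\pi_1\beta\beta^T/(2Sa_1)$ in the $W^1$-component. Let $G^1$ be $G_0^1$ plus this term, and let $G^\ell=G_0^\ell$ for $\ell\ge2$. For small $\vartheta$, (4.3) applies.

Give the basic samples the labels $y_s=u^{s;L}-\omega_s$. All labels then lie in $[-1,1]$. By the chain rule, (4.3) is the first condition in (2.9).

It remains to check the second condition. For a basic sample, the Jacobian of the activation differs from the identity in at most one layer. Hence
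$$\|\mu^{s;\ell}\|_2\le K\pi_1|\omega_s|\le\rho .$$
For the two added samples, $\|\mu^{\pm;\ell}\|_\infty\le\rho$ for all $\ell$. Finally, $\mu^{+;1}=\rho\mathbf 1$, and every entry of $e^{+;1}$ is negative. Thus (2.9) holds, and the point is d-stationary and infeasible. ∎

### 4.1. Local minimizers on a fixed dataset.

In Theorem 4.1, the data depend on $\lambda$ and $\rho$, and the constants depend on $L$. For the soft-threshold activation $\sigma(t)=\operatorname{sign}(t)\max(|t|-1,0)$, the same exponent is attained by local minimizers, on a fixed dataset and with explicit constants.

**PROPOSITION 4.2.** *Consider the network of width one with $L\ge2$ layers, soft-threshold hidden activations, the two samples $(x,y)=\pm(1,1)$, and $p_\ell(W)=\frac\lambda q|W|^q$, where $q\ge1$ and $0<\lambda<3/16$. Then* (1.3) *has an infeasible local minimizer for some*
$$\rho\ \ge\ \lambda\Big(\frac3{16\lambda}\Big)^{(1+1/q)^{L-1}} .$$

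*Proof.* Let $\epsilon_L=0$, and let $\epsilon_\ell=1$ for $\ell<L$. Start from $h_L=3/4$ and $\mu_L=1/4$. For $\ell=L,\dots,2$, define
$$a_\ell=\Big(\frac{\mu_\ell(\epsilon_\ell+h_\ell)}{\lambda}\Big)^{1/q},\qquad h_{\ell-1}=\frac{\epsilon_\ell+h_\ell}{a_\ell},\qquad \mu_{\ell-1}=a_\ell\mu_\ell ,$$
and put $\rho=\mu_1$. All $a_\ell$ exceed $1$. Moreover,
$$\frac{\mu_{L-1}}\lambda\ge\Big(\frac3{16\lambda}\Big)^{1+1/q},\qquad \frac{\mu_{\ell-1}}\lambda\ge\Big(\frac{\mu_\ell}\lambda\Big)^{1+1/q}\quad(\ell<L),$$
which gives the stated bound on $\rho$.

Take $W^1=0$, $W^\ell=a_\ell$ for $\ell\ge2$, zero biases, and $u^{\pm;\ell}=\pm h_\ell$. The residuals are $\pm h_1\ne0$ in the first layer and zero elsewhere. At this point, $\bar m_\ell=\mu_\ell<\rho$ for $\ell\ge2$. By (2.7), it suffices to compare with nearby points whose residuals vanish in layers $\ell\ge2$.

At such a point, the first activation still returns $0$. The half-differences $H_\ell=(u^{+;\ell}-u^{-;\ell})/2$ satisfy $H_\ell=W^\ell H_{\ell-1}-\epsilon_\ell$ for $\ell\ge2$. The objective is therefore at least
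$$\rho H_1+\frac\lambda q\sum_{\ell=2}^L\Big(\frac{\epsilon_\ell+H_\ell}{H_{\ell-1}}\Big)^q+\frac12(H_L-1)^2,$$
with equality at the constructed point.

This function is convex in $(\log H_1,\dots,\log H_L)$ on the region $H_L>1/2$. At $H=h$, its partial derivative with respect to $H_\ell$ is $\mu_\ell-a_{\ell+1}\mu_{\ell+1}=0$ for $\ell<L$, and $\mu_L+h_L-1=0$ for $\ell=L$. Hence $h$ minimizes it on that region. ∎

In summary, condition (1.4) characterizes the Lipschitz, directionally differentiable scalar activations that can be placed in any hidden layer without losing exactness on the whole space, uniformly in the inputs. For piecewise affine activations with two or more kinks, the threshold (2.3) has the optimal exponent. We have not proved a matching lower bound for smooth activations. Our results also do not cover parameters shared between layers, for which the level-set theory of [9, 10] applies.
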